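# How Many Runs Does a Weak Derivative Need? Sharp Bounds for Measure-Valued Estimators of Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile sensitivity estimator of Heidergott and Volk-Makarewicz uses two perturbed simulation runs that are generated without knowledge of the cost function. We determine how much can be gained by using $k$ runs. Consider $J$ i.i.d. inputs with finite, non-zero Fisher information, and all linear, cost-independent derivative estimators that are unbiased for every bounded measurable cost. Over costs bounded by one that depend on an unknown set of $N$ inputs, $2\le N\le\sqrt J$, the optimal worst-case second moment has order $J$ for one run, $N\sqrt J$ for two or three runs, $N^2(1+\ln(\sqrt J/N))^2$ for four to seven runs, and $N^2$ for any fixed number of runs from eight on. Thus exactly eight runs are needed to remove the dependence on the number of inputs. For atomless inputs, the same orders hold for the normalized asymptotic variance of the quantile sensitivity estimator. The eight-run estimator is explicit and requires only weak differentiability. For sojourn time probabilities in a stable exponential tandem queue, its variance is bounded uniformly in the simulation horizon.

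## 1 Introduction

Let $X=(X_1,\dots,X_J)$ have independent components with common distribution $\mu_\theta$ on $\mathbb R$, and let $Z=h(X)$ have distribution function $F_\theta$ and density $f_\theta$. Under the usual regularity conditions, the $\alpha$-quantile $q_\alpha(\theta)$ of $Z$ satisfies

$$q_\alpha'(\theta)=-\frac{\partial_\theta F_\theta(q_\alpha)}{f_\theta(q_\alpha)}.\tag{1}$$

Heidergott and Volk-Makarewicz [9] estimate $1/f_\theta(q_\alpha)$ by a spacing of order statistics, and the numerator by measure-valued differentiation (MVD). In the general form of their method, the perturbed inputs are generated without looking at $h$. The numerator is therefore estimated without bias for any measurable $h$.

This generality has a price when $J$ is large. The delay of a customer in a long queueing simulation is essentially decided by a few service times, but a cost-independent estimator does not know which ones. The randomized product rule used in [9] then has variance at least proportional to $J$, and so does the score function method. We ask whether this is unavoidable, and find that the answer depends on the number of coupled runs in one replication.

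Section 2 formulates the problem and summarizes the results, and Section 3 relates them to earlier work. The estimators are constructed in Section 4 and the lower bounds are proved in Section 5. Section 6 transfers both to quantiles. Section 7 treats a tandem queue.

## 2 Quantile Sensitivity Analysis with Several Runs

Fix an interior point $\theta$ of the parameter interval and write $\mu=\mu_\theta$. Suppose that $\mu_\theta$ has weak derivative $\mu'=c(\mu^+-\mu^-)$, where $\mu^\pm$ are probability measures. This means that $\partial_\theta\int g\,d\mu_\theta=\int g\,d\mu'$ for all bounded measurable $g$ on $\mathbb R$. By the product rule ([7]; [9, Lemma 5.3]), every bounded measurable $g$ on $\mathbb R^J$ satisfies

$$\partial_\theta\mathbb E_\theta[g(X)]=D(g):=\sum_{i=1}^J\int g\,d\big(\mu^{\otimes(i-1)}\otimes\mu'\otimes\mu^{\otimes(J-i)}\big).$$

A *$k$-run weak derivative* is a random signed measure

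$$W(g)=\sum_{r=1}^k w_r\,g(X^r)$$

such that $W(g)$ is integrable with mean $D(g)$ for every bounded measurable $g$. The weights $w_r\in\mathbb R$ and input vectors $X^r\in\mathbb R^J$ may have any joint law, but this law does not depend on $g$.

The score function method is a one-run weak derivative. The rule in [9, Lemma 5.3] uses two runs: it picks one coordinate at random, draws it from $\mu^+$ and from $\mu^-$, and assigns the weights $\pm cJ$. On indicators it takes values in $\{0,\pm cJ\}$, so its second moment is at least $cJ|D(g)|$.

Any $W$ yields a quantile sensitivity estimator

$$d_m=-m\big(Z_{\lceil\alpha m\rceil:m}-Z_{\lceil\alpha m\rceil-1:m}\big)\,W\big(1\{h\le Z_{\lceil\alpha m\rceil:m}\}\big),\tag{2}$$

where the order statistics come from $m$ i.i.d. copies of $Z$, independent of $W$. The two-run rule above gives estimator (8) of [9].

Call a function *$N$-local* if it depends on at most $N$ coordinates. Let $\mathcal G_N$ be the set of measurable $N$-local $g$ with $|g|\le1$. We will see that the variance of (2) is governed by

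$$V_k(J,N)=\inf_W\ \sup_{g\in\mathcal G_N}\mathbb E[W(g)^2],$$

where the infimum is over $k$-run weak derivatives. Put $\Lambda=\sqrt J/N$. Our main result is that, for finite non-zero Fisher information and $2\le N\le\sqrt J$,

$$V_k(J,N)\asymp\begin{cases}J,&k=1,\\ N\sqrt J,&k=2,3,\\ N^2(1+\ln\Lambda)^2,&k=4,5,6,7,\\ N^2,&k\ge8.\end{cases}\tag{3}$$

The implied constants depend only on $k$ and on the input family at $\theta$.

The contributions are as follows.

- We construct an eight-run weak derivative with second moment at most $(29cN)^2$ on $\mathcal G_N$, whatever the value of $J$. It needs only the triple $(c,\mu^+,\mu^-)$.
- We prove matching upper and lower bounds in all four cases of (3). In particular, seven runs never give a bound independent of $J$.
- We show that repeating the eight-run estimator is optimal, up to a factor of order $\ln k$, among all $k$-run weak derivatives. This holds for large $N\le\sqrt J$ and for $k$ up to an exponential in $N$.
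- For atomless inputs, we show that (3) is also the optimal order of the normalized asymptotic variance of (2).

The lower bounds concern linear, cost-independent, unbiased estimators. They do not cover methods that inspect the model, adapt to observed outputs, or accept bias.

## 3 Discussion of the Literature

Quantile sensitivities have been estimated by batching [10], kernel smoothing [13] and conditioning [5]; see [15] for a unified asymptotic analysis. That work concerns convergence in the sample size for a fixed model. We keep the spacing estimator of [9], and hence its rate in the sample size, and study the dependence on the size of the model.

For background on weak derivatives see [16, 7]. For Markov models there are estimators that remain effective over long or infinite horizons [8, 11, 20]. They use the transition structure of the model, typically through coupled trajectories. Cost-independent estimators based on several coupled evaluations also appear in machine learning, for example in [3]. We know of no earlier determination of $V_k$ for $k\ge2$, nor of a weak derivative with a bounded number of runs whose second moment on $\mathcal G_N$, $N\ge2$, is bounded in $J$.

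Three works are close to our constructions.

- Ron, Rubinfeld, Safra and Weinstein [18] estimate the total influence of a monotone Boolean function from the endpoints of paths of length about $\sqrt J$. Our two-run estimator is an exactly unbiased version of this idea for general inputs.
- Wolf and Anderson [21] estimate second differences in reaction networks from four coupled paths, and observe the kind of cancellation that we use. Their finite-difference estimators, and the multi-path ones of [1], are biased.
- Cortez, Eichhorn and Yu [2] estimate treatment effects without knowing which inputs affect which outcomes. Their unbiasedness requires a known bound on the degree of the model, and their number of measurements grows with that bound.

Removing bias by randomizing a telescoping series is due to [14, 17]. Couplings that cancel the leading term of a level difference are familiar from [6].

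Our lower bounds borrow three classical ideas. A non-zero signed measure on the cube that annihilates all polynomials of degree at most $d$ has at least $2^{d+1}$ atoms [4]. This explains the thresholds $2$, $4$ and $8$, and we exploit it through the monomial reduction of [19]. The logarithm comes from a lacunary series of Zygmund type [22]. The bound for general $k$ uses the halving algorithm of online learning [12].

## 4 Distributional Differentiation

### 4.1 Assumptions and Randomization

We work with the following assumptions.

**(A1)** *The family $\mu_\theta$ has a weak derivative $\mu'=c(\mu^+-\mu^-)\neq0$ at $\theta$, in the sense of Section 2.*

**(A2)** *We have $d\mu'=s\,d\mu$ with $I=\int s^2\,d\mu<\infty$.*

The first lemma replaces a sum of estimators by a single one without increasing the number of runs.

**Lemma 4.1** *Let $W_l$ be countably many random signed measures with at most $k$ atoms each, and let $a_l>0$ with $\bar a=\sum_la_l<\infty$. Select $l$ independently with probability $a_l/\bar a$, and put $W=(\bar a/a_l)W_l$. If $\sum_l\mathbb E|W_l(g)|<\infty$, then $W(g)$ is integrable and*

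$$\mathbb E[W(g)]=\sum_l\mathbb E[W_l(g)],\qquad \mathbb E[W(g)^2]=\bar a\sum_l\frac{\mathbb E[W_l(g)^2]}{a_l}.$$

*In particular, if $\mathbb E[W_l(g)^2]\le a_l^2$ for all $l$, then $\mathbb E[W(g)^2]\le\bar a^2$. The same holds with integrals in place of sums.*

**Proof:** Condition on the selected index. □

### 4.2 Eight Runs

Let $\nu$ be $\mu^+$ or $\mu^-$. An *update of duration $t$* is a random map $T:\mathbb R^J\to\mathbb R^J$ that overwrites each coordinate, independently with probability $1-e^{-t}$, by an independent draw from $\nu$. The positions and new values are drawn once, so the same $T$ can be applied to several vectors. Durations add when independent updates are composed.

Put $\varphi_\nu(t)=\mathbb E[g(TX)]$. This is a polynomial in $e^{-t}$, and differentiating at zero gives

$$D(g)=c\big(\varphi_{\mu^+}'(0)-\varphi_{\mu^-}'(0)\big).\tag{4}$$

For independent updates $T_1,\dots,T_n$ of duration $t$, define the $2^n$-run difference

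$$\nabla_t^ng(x)=\sum_{e\in\{0,1\}^n}(-1)^{n-e_1-\dots-e_n}\,g\big(T_n^{e_n}\cdots T_1^{e_1}x\big).$$

Write $\Delta_t\varphi(u)=\varphi(u+t)-\varphi(u)$. If $x$ is obtained from $X$ by an independent update of duration $u$, then $\nabla^n_tg(x)$ has mean $\Delta_t^n\varphi_\nu(u)$.

Suppose $g$ is $N$-local. If some $T_j$ overwrites none of the relevant coordinates, the terms cancel in pairs. Hence

$$\mathbb P\big(\nabla_t^ng(x)\ne0\big)\le(Nt)^n,\qquad|\nabla_t^ng(x)|\le2^n\|g\|_\infty.\tag{5}$$

After division by $t$, the resulting bound on the second moment has order $t^{n-2}$. It tends to zero with $t$ as soon as $n=3$. We therefore express a first derivative through third differences.

**Lemma 4.2** *Let $\varphi$ have a right derivative at $0$, let $\tau>0$, and put $t_l=2^{-l}\tau$. Then*

$$\varphi'(0)=\frac{\Delta_\tau\varphi(0)}{\tau}-\frac{\Delta^2_\tau\varphi(0)}{2\tau}+\sum_{l\ge1}\frac{3\Delta^3_{t_l}\varphi(0)+\Delta^3_{t_l}\varphi(t_l)}{4t_l}.$$

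**Proof:** Let $A(t)=\big(\Delta_t\varphi(0)-\tfrac12\Delta_t^2\varphi(0)\big)/t$, which tends to $\varphi'(0)$ as $t\downarrow0$. If $y$ denotes the shift by $t$, then $A(t)$ corresponds to the operator $(y-1)(3-y)/(2t)$. We have

$$\frac{(y-1)(3-y)}{2t}-\frac{(y^2-1)(3-y^2)}{4t}=\frac{(y-1)^3(3+y)}{4t}.$$

So the $l$-th summand equals $A(t_l)-A(t_{l-1})$, and the series telescopes. □

**Theorem 4.1 (Eight Runs)** *Under* **(A1)**, *we have $V_8(J,N)\le(29\,cN)^2$ for all $1\le N\le J$.*

**Proof:** Take $\tau=1/(9N)$. Let $X^{(l)}$ equal $X$ with probability $3/4$, and otherwise let it be $X$ after an independent update of duration $t_l$. For $\nu=\mu^+$ consider the following terms.

| Term | Runs | Weight $a$ in Lemma 4.1 |
|---|---|---|
| $c\,\tau^{-1}\nabla^1_\tau g(X)$ | 2 | $6cN$ |
| $-c\,(2\tau)^{-1}\nabla^2_\tau g(X)$ | 4 | $2cN$ |
| $c\,t_l^{-1}\nabla^3_{t_l}g(X^{(l)})$, $l\ge1$ | 8 | $\tfrac83\,2^{-l/2}cN$ |

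For $\nu=\mu^-$ take the same terms with opposite signs.

Every bounded $g$ is $J$-local. By (5), the $l$-th term therefore has absolute mean at most $8c\|g\|_\infty J^3t_l^2$, which is summable. By (4) and Lemma 4.2, the means add up to $D(g)$. Thus Lemma 4.1 produces an eight-run weak derivative.

For $g\in\mathcal G_N$, (5) bounds the second moment of each term by $a^2$. Finally,

$$\bar a=2cN\Big(8+\frac{8}{3(\sqrt2-1)}\Big)<29cN.\qquad\square$$

**Remark 4.1** *The value of $N$ is only a tuning parameter. If the estimator is built for $N=1$, the same proof gives the bound $(29c)^2N^3$ on every $\mathcal G_N$. The bounds extend to convex combinations of local functions, which may involve all $J$ inputs. Further inputs that are independent of $X$, and whose law does not involve $\theta$, can be shared by all runs and conditioned upon.*

### 4.3 One, Two and Four Runs

With fewer runs, the short steps are too expensive. We avoid them by using the natural fluctuations of the input, which have size $\sqrt J$.

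Assume **(A2)**. Let $Y,Y'$ be independent with law $\mu$. For $u>0$ put

$$\pi_u=\mathbb P\big(s(Y)-s(Y')>u\big).$$

When $\pi_u>0$, let $\nu_u^+$ and $\nu_u^-$ be the laws of $Y$ and $Y'$ given this event. By symmetry, $\pi_u\le\frac12$ and $\mu\ge\pi_u(\nu_u^++\nu_u^-)$. Hence there is a probability measure $\nu_u^0$ with

$$\mu=\tfrac12\pi_u\nu_u^++\tfrac12\pi_u\nu_u^-+(1-\pi_u)\nu_u^0.\tag{6}$$

Chebyshev's inequality gives $\pi_u\le I/u^2$, so

$$\int_0^\infty\pi_u^{3/4}\,du\le3\sqrt I.\tag{7}$$

Let $H_u(a,b)$ be the mean of $g$ when $a$ coordinates are drawn from $\nu_u^+$, $b$ from $\nu_u^-$ and the rest from $\nu_u^0$. The draws are independent and their positions are uniformly random.

**Lemma 4.3** *Assume* **(A1)** *and* **(A2)**. *For each $u$ with $\pi_u>0$ there are random integers $R\ge0$ and $L\ge1$, with $2R+L\le J$ and with a law not depending on $g$, such that*

$$D(g)=\int_0^\infty\pi_u\,\mathbb E\Big[\frac JL\big(H_u(R+L,R)-H_u(R,R+L)\big)\Big]du,\tag{8}$$

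$$\mathbb E[1/L]\le(J\pi_u)^{-1/2},\qquad\mathbb E[J/(J-2R)]\le2.\tag{9}$$

**Proof:** Since $\int s\,d\mu=0$, every bounded $\phi$ satisfies

$$\int\phi\,d\mu'=\mathbb E\big[(s(Y)-s(Y'))_+\,(\phi(Y)-\phi(Y'))\big].$$

Hence $\mu'=\int_0^\infty\pi_u(\nu_u^+-\nu_u^-)\,du$. Insert this into $D(g)$, choose the differentiated coordinate uniformly, and apply (6) to the other coordinates. We obtain

$$D(g)=\int_0^\infty\pi_u\,J\,\mathbb E\big[H_u(B+1,M-1-B)-H_u(B,M-B)\big]du,$$

where $M-1\sim\mathrm{Bin}(J-1,\pi_u)$ and, given $M$, $B\sim\mathrm{Bin}(M-1,\frac12)$.

Let $\beta_r=\mathbb P(B=r\mid M)$ and $\beta_{-1}=0$. Choose $R$ according to

$$\mathbb P(R=r\mid M)=(M-2r)(\beta_r-\beta_{r-1}),\qquad0\le r\le(M-1)/2,$$

and put $L=M-2R$. By symmetry and unimodality of $(\beta_r)$, a uniform element of $\{R,\dots,M-1-R\}$ has the law of $B$. The sum over these $L$ values telescopes, which proves (8).

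Next, $\mathbb E[1/L\mid M]=\max_r\beta_r\le M^{-1/2}$. Also $J-2R\ge J-M+1$, and the latter is distributed as $1+\mathrm{Bin}(J-1,1-\pi_u)$. Now (9) follows from Jensen's inequality and the bound $\mathbb E[(1+\mathrm{Bin}(J-1,p))^{-1}]\le1/(Jp)$. □

**Theorem 4.2** *Assume* **(A1)** *and* **(A2)**. *There is an absolute constant $C$ such that, for $1\le N\le\sqrt J$,*

$$V_1(J,N)\le IJ,\qquad V_2(J,N)\le36\,IN\sqrt J,\qquad V_4(J,N)\le CIN^2(1+\ln\Lambda)^2.$$

**Proof:** For one run, take the score function estimator $g(X)\sum_is(X_i)$.

For the other cases, fix $u$ and sample $(R,L)$. Draw a base vector with the law that defines $H_u(R,R)$. A *block* is a uniformly chosen subset, of prescribed size, of the $J'=J-2R$ positions drawn from $\nu_u^0$.

Condition on $(R,L)$, and consider a fixed set of $N$ coordinates. By exchangeability, a block of size $b$ meets this set with probability at most $Nb/J$. Two disjoint blocks of size $b$ both meet it with probability at most

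$$\frac{N(N-1)b^2}{J(J-1)}\le\Big(\frac{Nb}{J}\Big)^2.$$

*Two runs.* Overwrite one block of size $L$ by draws from $\nu_u^+$ in one run and from $\nu_u^-$ in the other. Use the weights $\pm J/L$. This estimates the expectation in (8) without bias. On $\mathcal G_N$ its second moment is at most

$$4NJ\,\mathbb E[1/L]\le4N\sqrt J\,\pi_u^{-1/2}.$$

Multiply by $\pi_u$ and randomize over $u$ with $a_u=2(N\sqrt J)^{1/2}\pi_u^{3/4}$. Lemma 4.1 and (7) give the bound.

*Four runs.* Let $\psi(j)$ be either $H_u(R+j,R)$ or $H_u(R,R+j)$. The two choices agree at $j=0$. Put $b_l=2^lL$, and let $n\ge0$ be the least integer with $2b_n>J'/N$. Then $b_n\le J'$ and

$$J\,\frac{\psi(L)-\psi(0)}L=J\,\frac{\psi(b_n)-\psi(0)}{b_n}-\sum_{l=0}^{n-1}J\,\frac{\psi(2b_l)-2\psi(b_l)+\psi(0)}{2b_l}.$$

Estimate the first term on the right from two runs that differ on one block. Its second moment on $\mathcal G_N$ is at most $4NJ/b_n\le8N^2J/J'$.

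Estimate the $l$-th summand from four runs, overwriting neither, either or both of two disjoint blocks of size $b_l$. The result vanishes unless both blocks meet the relevant coordinates. Its second moment is therefore at most

$$16\Big(\frac{J}{2b_l}\Big)^2\Big(\frac{Nb_l}{J}\Big)^2=4N^2.$$

Given $(R,L)$, apply Lemma 4.1 to all these terms, for both choices of $\psi$. This gives a four-run estimator of the expectation in (8), with second moment at most

$$\mathbb E\Big[4\big(2Nn+N\sqrt{8J/J'}\big)^2\Big]\le32N^2\big(\mathbb E[n^2]+4\big).$$

Since $2^n\le1+J/(NL)$, (9) gives $\mathbb E[2^n]\le2\Lambda\pi_u^{-1/2}$. The function $(1+\ln x)^2$ is concave on $[1,\infty)$, so

$$\mathbb E[n^2]\le\frac{\big(1+\ln(2\Lambda\pi_u^{-1/2})\big)^2}{(\ln2)^2}\le C'(1+\ln\Lambda)^2\,\pi_u^{-1/2}$$

for an absolute constant $C'$. Randomizing over $u$ as before proves the bound.

For arbitrary bounded $g$, the estimator for a fixed $u$ has absolute mean at most $12J\|g\|_\infty$ in both constructions. Since $\int\pi_u\,du<\infty$, the integrability condition of Lemma 4.1 holds. □

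## 5 Lower Bounds

The lower bounds require only **(A1)**. The plan is to find a test function with a large derivative that, on any $k$ points, is controlled by local functions.

### 5.1 Reduction to Binary Inputs

Choose a Borel set $A$ with $p':=\mu'(A)>0$. Then $p:=\mu(A)$ lies in $(0,1)$, because a probability equal to $0$ or $1$ at an interior parameter value has derivative zero.

We use only functions of the bits $1_A(x_i)$. We may therefore regard $W$ as a random signed measure on $\{0,1\}^J$ with at most $k$ atoms. For $x\in\{0,1\}^J$ put

$$\zeta(x)=\frac1J\sum_{i=1}^Jx_i-p.$$

If $G$ is continuously differentiable, the definition of $D$ gives

$$D(G\circ\zeta)=p'\,\mathbb E[G'(\xi)],\qquad\xi=\frac{B+U}J-p,\tag{10}$$

where $B\sim\mathrm{Bin}(J-1,p)$ and $U$ is independent and uniform on $[0,1]$. We have $|\xi|\le1$ and

$$\mathbb E[\xi^2]=\frac{(J-1)p(1-p)+\mathbb E[(U-p)^2]}{J^2}\le\frac1{3J}.\tag{11}$$

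For a signed measure $w$ on $\{0,1\}^J$ and a set $S$ of coordinates, let

$$\|w\|_S=\sum_{y\in\{0,1\}^S}\big|w\{x:x_S=y\}\big|.$$

If a real or complex function $\phi$ on the atoms of $w$ depends only on $x_S$, then $|w(\phi)|\le\|\phi\|_\infty\|w\|_S$.

From now on $S=\{j_1,\dots,j_N\}$, where the indices are independent and uniform on $\{1,\dots,J\}$. Put $\|w\|_*^2=\mathbb E_S\|w\|_S^2$ and $\bar p=\max(p,1-p)$.

**Lemma 5.1** *Every $k$-run weak derivative satisfies*

$$\sup_{g\in\mathcal G_N}\mathbb E[W(g)^2]\ge\frac{\mathbb E\|W\|_*^2}k,\qquad\sup_{g\in\mathcal G_N}\operatorname{Var}W(g)\ge\frac{\mathbb E\|W\|_*^2}k-\frac{p'^2N\bar p^N}{p(1-p)}.$$

**Proof:** Enlarge $S$ to a set $S'$ of exactly $N$ coordinates. Define $g$ by attaching independent random signs to the $2^N$ patterns on $S'$. The average of $w(g)^2$ over the signs is $\sum_yw\{x_{S'}=y\}^2$. At most $k$ summands are non-zero, so this is at least $\|w\|_{S'}^2/k\ge\|w\|_S^2/k$. Averaging over $S$ and $W$ proves the first claim.

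Let $P_y$ be the probability of the pattern $y$, and $P_y'$ its derivative in $\theta$. The average of $D(g)^2$ over the signs is

$$\sum_y(P_y')^2\le\bar p^N\sum_y\frac{(P_y')^2}{P_y}=\bar p^N\frac{Np'^2}{p(1-p)}.$$

Subtracting this proves the second claim. □

### 5.2 Fewer than Eight Runs

**Lemma 5.2** *Let $d\in\{0,1,2\}$ and $N\ge2$, and let $w$ have fewer than $2^{d+1}$ atoms. Suppose that $G:\mathbb R\to[-1,1]$ satisfies*

$$\|\Delta_{\eta_1}\cdots\Delta_{\eta_j}G\|_\infty\le(\eta_1\cdots\eta_j)^{1/2}\quad\text{for }1\le j\le d\text{ and all }\eta_1,\dots,\eta_j>0.\tag{12}$$

*Then $|w(G(N\zeta))|\le C_0\|w\|_*$, where $C_0$ is an absolute constant.*

**Proof:** Let $\mathcal X$ be the set of atoms. Put two coordinates in the same class if they agree at every $x\in\mathcal X$. There are at most $2^7$ classes. For a class $\kappa$, write $x_\kappa$ for the common bit and set $\eta_\kappa=N|\kappa|/J$. Call $\kappa$ *heavy* if $\eta_\kappa>32$, and *light* otherwise. On $\mathcal X$ we have

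$$N\zeta(x)=y(x)+\sum_{\kappa\text{ light}}\eta_\kappa x_\kappa,$$

where $y(x)$ depends only on the heavy bits.

For a set $K$ of light classes, put $x^K=\prod_{\kappa\in K}x_\kappa$ and $\Delta_K=\prod_{\kappa\in K}\Delta_{\eta_\kappa}$. Expanding $\prod_\kappa(1+x_\kappa\Delta_{\eta_\kappa})$ gives

$$G(N\zeta(x))=\sum_K(\Delta_KG)(y(x))\,x^K,\qquad x\in\mathcal X.\tag{13}$$

*Reducing the degree.* Suppose $|K|>d$, and select $d+1$ classes in $K$. Since $|\mathcal X|<2^{d+1}$, some pattern $v$ on these classes does not occur in $\mathcal X$. The product of the factors $x_\kappa-1+v_\kappa$ over the selected classes therefore vanishes on $\mathcal X$.

Multiplying this relation by the other bits of $K$ expresses $x^K$ through monomials of proper subsets of $K$, with coefficients in $\{0,\pm1\}$. Iterating, we write (13) as a linear combination of the functions

$$\phi_{K,T}(x)=(\Delta_KG)(y(x))\,x^T,\qquad T\subset K,\ |T|\le d.$$

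The number of terms and their coefficients are bounded by absolute constants. By (12),

$$\|\phi_{K,T}\|_\infty^2\le4^{|K|}\prod_{\kappa\in T}\eta_\kappa.\tag{14}$$

*Meeting the classes.* Let $\Omega_T$ be the event that $S$ meets every heavy class and every class in $T$. Reserve $\lceil N/4\rceil$ of the random indices for each class in $T$. This is possible because $N\ge2$ and $|T|\le2$. A light class $\kappa\in T$ is met by its reserved indices with probability at least $1-e^{-\eta_\kappa/4}\ge\eta_\kappa/40$.

If a heavy class exists, then $N>32$ and at least $N/4$ indices remain. They meet all heavy classes with probability at least $1-2^7e^{-8}>\frac12$. Consequently,

$$\mathbb P(\Omega_T)\ge\frac1{3200}\prod_{\kappa\in T}\eta_\kappa.\tag{15}$$

On $\Omega_T$, the restriction of $\phi_{K,T}$ to $\mathcal X$ depends only on $x_S$. Hence

$$\mathbb P(\Omega_T)\,w(\phi_{K,T})^2\le\|\phi_{K,T}\|_\infty^2\,\|w\|_*^2.$$

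The products in (14) and (15) cancel. Summing over $K$ and $T$ completes the proof. □

**Theorem 5.1** *Assume* **(A1)**. *There is an absolute constant $\gamma>0$ such that, for $2\le N\le\sqrt J$,*

$$V_1(J,N)\ge\gamma p'^2J,\qquad V_3(J,N)\ge\gamma p'^2N\sqrt J,\qquad V_7(J,N)\ge\gamma p'^2N^2(1+\ln\Lambda)^2.$$

**Proof:** Let $k=2^{d+1}-1$. If $G$ meets the conditions of Lemma 5.2, then unbiasedness and Lemmas 5.1 and 5.2 give

$$D(G(N\zeta))^2\le\mathbb E\big[W(G(N\zeta))^2\big]\le7C_0^2\sup_{g\in\mathcal G_N}\mathbb E[W(g)^2].\tag{16}$$

For $d=0,1,2$ take, respectively,

$$G_0(u)=\sin\Lambda u,\qquad G_1(u)=\frac{\sin\Lambda u}{\sqrt{2\Lambda}},\qquad G_2(u)=\frac1{10}\sum_{l=0}^{\lfloor\log_2\Lambda\rfloor}2^{-l}\sin(2^lu).$$

All three are bounded by one. Condition (12) with $j=1$ holds for $G_1$ and $G_2$ because

$$|\Delta_\eta\sin(\omega u)|\le\min(2,\omega\eta)\le\sqrt{2\omega\eta}.$$

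For $j=2$, put $\sigma=\sqrt{\eta_1\eta_2}$ and split the sum at $2^l=1/\sigma$. This gives

$$10\,|\Delta_{\eta_1}\Delta_{\eta_2}G_2|\le\sum_{l\ge0}2^{-l}\min(4,4^l\sigma^2)\le2\sigma+8\sigma.$$

By (10), (11) and $\cos t\ge1-t^2/2$,

$$D(\sin(\omega N\zeta))\ge\tfrac56\,p'\omega N\qquad\text{for }0<\omega\le\Lambda.$$

The three test functions therefore have derivatives at least

$$\tfrac56p'\sqrt J,\qquad\tfrac56p'N\sqrt{\Lambda/2},\qquad\tfrac1{12}p'N\big(1+\lfloor\log_2\Lambda\rfloor\big).$$

Inserting these into (16) proves the claim. □

### 5.3 An Arbitrary Number of Runs

The preceding argument has constants that deteriorate quickly with $k$. The next lemma avoids this.

**Lemma 5.3** *Let $w$ have at most $k$ atoms. Put*

$$n=\lfloor N/2\rfloor,\qquad\varepsilon=\frac1{2\sqrt{\log_2(2k)}},\qquad P(z)=1+\mathrm i\varepsilon z-\varepsilon^2z^2.$$

*Then $|w(P(\zeta)^n)|\le e^{3/2}\|w\|_*$.*

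**Proof:** Fix an atom $x$. Reveal its bits $x_{j_1},\dots,x_{j_{2n}}$ in turn, and maintain a prediction $v^l\in\{0,1\}^J$ as follows. The initial prediction $v^1$ is the coordinatewise majority of all atoms, with ties resolved as zero. Call step $l$ a *mistake* if $x_{j_l}\ne v^l_{j_l}$. After a mistake, replace the prediction by the majority of the atoms consistent with all bits revealed so far. Otherwise leave it unchanged.

Each mistake at least halves the set of atoms from which the prediction is formed, and this set always contains $x$. There are thus at most $\log_2k$ mistakes.

Define

$$\hat\zeta_l=\zeta(v^l)+x_{j_l}-v^l_{j_l},\qquad\phi(x)=\prod_{l=1}^n\big(1+\mathrm i\varepsilon\hat\zeta_{2l-1}-\varepsilon^2\hat\zeta_{2l-1}\hat\zeta_{2l}\big).$$

Given $j_1,\dots,j_{l-1}$, the mean of $\hat\zeta_l$ is $\zeta(x)$. Successive conditioning gives $\mathbb E[\phi(x)]=P(\zeta(x))^n$. For fixed indices, $\phi(x)$ depends on $x$ only through $x_S$.

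A factor whose two steps contain no mistake equals $P(z)$ for some $z\in[-1,1]$, and

$$|P(z)|^2=1-\varepsilon^2z^2+\varepsilon^4z^4\le1.$$

Since $|\hat\zeta_l|\le2$, any other factor has squared modulus at most $(1+4\varepsilon^2)^2+4\varepsilon^2\le e^{12\varepsilon^2}$. It follows that $|\phi(x)|\le e^{6\varepsilon^2\log_2k}\le e^{3/2}$. Hence $|w(\phi)|\le e^{3/2}\|w\|_S$, and averaging over the indices finishes the proof. □

**Theorem 5.2** *Assume* **(A1)**, *and let $2\le N\le\sqrt J$ and $k\ge1$. Then*

$$V_k(J,N)\ge\frac{p'^2N^2}{81e^3\,k\log_2(2k)}.$$

*Moreover, every $k$-run weak derivative satisfies*

$$\sup_{g\in\mathcal G_N}\operatorname{Var}W(g)\ge\frac{p'^2N^2}{81e^3\,k\log_2(2k)}-\frac{p'^2N\bar p^N}{p(1-p)}.$$

**Proof:** Let $G=\operatorname{Im}P^n$, so that $G'(0)=n\varepsilon$. On $[-1,1]$ we have $|P|\le1$, $|P'|^2\le2\varepsilon^2$ and $|P''|=2\varepsilon^2$. Hence $|G''|\le2n^2\varepsilon^2$ there.

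Note that $2n\varepsilon\le\sqrt J/2$ and $n\ge N/3$. By (10) and (11),

$$D(G\circ\zeta)\ge p'n\varepsilon\Big(1-\frac{2n\varepsilon}{\sqrt{3J}}\Big)\ge\frac23p'n\varepsilon\ge\frac{p'N}{9\sqrt{\log_2(2k)}}.$$

By unbiasedness and Lemma 5.3, $D(G\circ\zeta)^2\le e^3\,\mathbb E\|W\|_*^2$. Now apply Lemma 5.1. □

**Remark 5.1** *For $k\ge8$, averaging $\lfloor k/8\rfloor$ independent eight-run estimators gives variance $O(N^2/k)$ on $\mathcal G_N$. If $N\le\sqrt J$ is large and $k\le\bar p^{-N/2}$, Theorem 5.2 shows that no coupling of the $k$ runs improves this by more than a factor of order $\ln k$. The test function in the proof is a polynomial of degree at most $N$ in the bits. The theorem therefore remains true if unbiasedness is required only on $\mathcal G_N$.*

**Corollary 5.1** *Assume* **(A1)** *and* **(A2)**, *and fix $k$. Then (3) holds for $2\le N\le\sqrt J$. For $2\le\sqrt J\le N\le J$, we have $V_k(J,N)\asymp J$.*

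**Proof:** The quantity $V_k(J,N)$ is non-increasing in $k$ and non-decreasing in $N$. The first claim follows from Theorems 4.1, 4.2, 5.1 and 5.2. For the second, apply Theorem 5.2 with $\lfloor\sqrt J\rfloor$ in place of $N$, and note that the score function bound $IJ$ holds for every $N$. □

## 6 Statistical Analysis

We return to the estimator (2). Call $h$ *regular* if the standing assumptions of [9] hold at $\theta$. That is:

- $Z=h(X)$ has a finite second moment and a density $f$;
- near $q_\alpha$, $f$ is bounded away from zero and has a bounded derivative;
- $F'(z):=D(1\{h\le z\})$ is bounded and continuous.

Write $\Gamma_m=m(Z_{\lceil\alpha m\rceil:m}-Z_{\lceil\alpha m\rceil-1:m})$, and let $\mathcal E$ be a standard exponential variable. For regular $h$, Equation (3), Lemma 4.2 and Theorem 4.1 of [9] give

$$\Gamma_m\overset d\to\frac{\mathcal E}{f(q_\alpha)},\qquad\mathbb E[\Gamma_m^2]\to\frac2{f(q_\alpha)^2},\qquad\mathbb E\big[\Gamma_mF'(Z_{\lceil\alpha m\rceil:m})\big]\to\frac{F'(q_\alpha)}{f(q_\alpha)}.\tag{17}$$

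Whenever $d_m$ is integrable, its mean thus does not depend on $W$ and converges to the right-hand side of (1). The choice of $W$ matters for the variance. Define

$$Q_k(J,N)=\inf_W\ \sup_h\ f(q_\alpha)^2\limsup_{m\to\infty}\operatorname{Var}(d_m).$$

Here $W$ ranges over $k$-run weak derivatives and $h$ over regular $N$-local costs. The variance is taken to be infinite if $d_m$ is not square integrable.

**Theorem 6.1** *Assume* **(A1)** *and that $\mu$ has no atoms. Then, for all $k\ge1$ and $1\le N\le J$,*

$$\frac{\min(\alpha,1-\alpha)^2}{36}\,V_k(J,N)\le Q_k(J,N)\le2V_k(J,N).$$

*If* **(A2)** *also holds, then for fixed $\alpha$ the orders in Corollary 5.1 are also those of $Q_k$.*

**Proof:** Each $1\{h\le z\}$ belongs to $\mathcal G_N$. Conditioning on the order statistics gives

$$\mathbb E[d_m^2]\le\mathbb E[\Gamma_m^2]\sup_{g\in\mathcal G_N}\mathbb E[W(g)^2],$$

and the upper bound follows from (17).

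For the lower bound, fix $W$. Every $g\in\mathcal G_N$ is a pointwise average of $N$-local functions with values $\pm1$. By Minkowski's inequality, it suffices to consider $g$ with values $\pm1$.

Since $\mu$ is atomless, there are functions $U_1,U_2$ of the same $N$ coordinates, with values in $(0,1)$, that are independent, uniform and independent of $g(X)$. They are constructed separately on $\{g=1\}$ and $\{g=-1\}$.

Put $a=\min(\alpha,1-\alpha)/2$ and $\bar g=\mathbb E[g(X)]$. Let

$$\phi_0=\alpha,\qquad\phi_1=\alpha+a(g-\bar g).$$

Both functions take values in $[0,1]$ and have mean $\alpha$. For $j\in\{0,1\}$ and $v\in[0,1]$, the set

$$B_{j,v}=\{(U_1+v)\bmod1<\phi_j\}$$

has probability $\alpha$, and $\int_0^11_{B_{j,v}}\,dv=\phi_j$ pointwise. Since $g=\phi_1/a+(\bar g/\alpha-1/a)\phi_0$, Minkowski's inequality gives

$$\mathbb E[W(g)^2]\le\frac9{a^2}\,\sup_{j,v}\mathbb E\big[W(1_{B_{j,v}})^2\big].\tag{18}$$

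For any one of these sets $B$, define $h=\alpha U_2$ on $B$ and $h=\alpha+(1-\alpha)U_2$ off $B$. Then $h$ is $N$-local and $h(X)$ is uniform on $(0,1)$. Thus $q_\alpha=\alpha$ and $f(q_\alpha)=1$. Sets of $\mu$-probability zero have derivative zero, so $\mu'\ll\mu$ and $F'$ is continuous. Hence $h$ is regular.

The function $h$ never takes the value $\alpha$. For each realization of $W$, we therefore have $W(1\{h\le z\})=W(1_B)$ for all $z$ close enough to $\alpha$. It follows that $d_m\overset d\to-\mathcal E\,W(1_B)$, with independent factors.

Variance is lower semicontinuous under convergence in distribution, by Fatou's lemma applied to the squared difference of two independent copies. Consequently,

$$\liminf_{m\to\infty}\operatorname{Var}(d_m)\ge2\,\mathbb E[W(1_B)^2]-D(1_B)^2\ge\mathbb E[W(1_B)^2].$$

Together with (18), this proves the lower bound. □

## 7 Application to Queues

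Exact locality is not needed for the eight-run estimator to work. We illustrate this with a transient version of the tandem queue in [9, Section 6].

Customers arrive in a Poisson stream of rate $\lambda$ and visit two first-come first-served servers in series. Both servers have exponential service times with rate $\theta>\lambda$, and the system starts empty. The $J$ inputs are the service times $\sigma_{1,i},\sigma_{2,i}$ of $J/2$ customers. The interarrival times $Y_i$ are shared by all runs.

By [9, Example 5.1], we may take $c=1/\theta$, $\mu^+$ exponential with rate $\theta$, and $\mu^-$ Erlang-$(2,\theta)$. The sojourn time of customer $j$ is

$$Z_j=\max_{1\le a\le b\le j}\Big(\sum_{i=a}^b\sigma_{1,i}+\sum_{i=b}^j\sigma_{2,i}-\sum_{i=a+1}^jY_i\Big).\tag{19}$$

It depends on all earlier service times.

**Theorem 7.1** *Choose an integer $N_0\ge1$ such that $\tau=1/(9N_0)$ satisfies $\lambda(1+2\tau)<\theta$. Let $W$ be the eight-run estimator of Theorem 4.1, built with $N_0$ in place of $N$. Then $W(1\{Z_j\le z\})$ is unbiased for $\partial_\theta\mathbb P_\theta(Z_j\le z)$, and*

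$$\sup_J\ \sup_{j\le J/2}\ \sup_z\ \mathbb E\big[W(1\{Z_j\le z\})^2\big]<\infty.$$

**Proof:** Unbiasedness follows from the construction in Theorem 4.1, by conditioning on the interarrival times.

Each run uses updates of total duration at most $2\tau$. Given that duration, its service times are i.i.d., and each is drawn from the Erlang distribution with probability at most $2\tau$. Their moment generating function at $\beta\in(0,\theta)$ is at most

$$\chi(\beta)=(1-2\tau)\frac\theta{\theta-\beta}+2\tau\Big(\frac\theta{\theta-\beta}\Big)^2.$$

Since $(1+2\tau)/\theta<1/\lambda$, we can fix $\beta>0$ with $\varrho:=\chi(\beta)\lambda/(\lambda+\beta)<1$.

Let $Z_j^{(n)}$ be the maximum in (19) restricted to $a>j-n$. It is non-negative and depends on at most $2n$ service times. If $Z_j\neq Z_j^{(n)}$, then some term with $j-a=r\ge n$ is positive. For each $r$ there are at most $r+1$ such terms, and each involves $r+2$ service times and $r$ interarrival times. Chernoff's bound gives, in every run,

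$$\mathbb P\big(Z_j\ne Z_j^{(n)}\big)\le\epsilon_n:=\chi(\beta)^2\sum_{r\ge n}(r+1)\varrho^r.$$

Let $g=1\{Z_j\le z\}$. Applying (5) to $1\{Z_j^{(n)}\le z\}$, we find that a third difference of $g$ of duration $t$ is non-zero with probability at most $(2nt)^3+8\epsilon_n$. With $n=\lceil t^{-1/7}\rceil$, this is $O(t^{18/7})$, uniformly in $J$, $j$ and $z$.

The $l$-th term of the estimator therefore has second moment $O(2^{-4l/7})$. It is selected with probability proportional to $2^{-l/2}$. Since $4/7>1/2$, the series in Lemma 4.1 is bounded uniformly in $J$, $j$ and $z$. The terms with first and second differences are bounded by constants. □

The same runs serve every customer and every threshold. No regeneration points or coupling times have to be identified.

## Conclusion

For i.i.d. inputs with finite, non-zero Fisher information, we have determined the optimal order of the second moment of a $k$-run weak derivative on $N$-local costs, for every fixed $k$ and $N\ge2$. For atomless inputs, this also settles the optimal order of the asymptotic variance of the associated quantile sensitivity estimator. When $N$ is small compared with $\sqrt J$, the order improves at two, four and eight runs, and at eight it no longer depends on $J$.

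We have not optimized the constants. Two questions remain open: whether the factor $\ln k$ in Theorem 5.2 can be removed, and whether nonlinear or adaptive unbiased estimators can achieve a bound independent of $J$ with fewer than eight runs.
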